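\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\def\proof{\noindent\hspace{2em}{\it Proof: }}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CT}{C_{\text{\tiny MDS-TPIR-PSI}}}
\newcommand{\CS}{C_{\text{\tiny MDS-STPIR-PSI}}}
\allowdisplaybreaks

\begin{document}
\title{On the Capacity of $T$-Private Information Retrieval with\\ Private Side Information and Jointly MDS Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval from $N$ databases that store $K$ messages with an $(N,\kappa)$ MDS code, which may mix different messages. A user has cached $M$ messages and wants another one. The desired index and the cached indices must be jointly hidden from any $T<N$ databases. With replicated storage, such a cache is known to act like the removal of $M$ messages, so its benefit vanishes as $K-M$ grows. We show that with a suitable storage code it reduces the effective \emph{dimension of the code}, from $\kappa$ to $\lceil u\rceil$, where $u=\kappa(1-M/K)$. Our scheme achieves the rate $1-\frac{\lceil u\rceil+T-1}{N}$ whenever this is positive. Conversely, no storage code and retrieval scheme, linear or not, exceeds $\max\{0,1-\frac{u+T-1}{N}\}$ by more than a term that vanishes as $K-M\to\infty$ with $N$ fixed, even if the cached indices are public. The asymptotic capacity is thus determined to within $1/N$, and exactly when $u$ is an integer. For example, with $T=1$ and no storage redundancy at all, the rate $\lfloor NM/K\rfloor/N$ is achievable. The same bounds hold for symmetric retrieval when the databases share enough common randomness. For $u\le1$ we find the exact capacity for every $K$, and it equals the capacity with full replication.
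\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{CKGS}, a user downloads one of $K$ messages from $N$ databases without disclosing which one. The capacity is the largest possible ratio of the message size to the total download. Many capacity results can be written in terms of the function
\[
\Psi(x,j)=\left(1+x+\cdots+x^{j-1}\right)^{-1}.
\]
With replicated storage the capacity is $\Psi(1/N,K)$ \cite{SJ_PIR}, and it is $\Psi(T/N,K)$ if any $T$ databases may collude (TPIR) \cite{SJ_TPIR}. If each message is separately encoded with a common linear $(N,\kappa)$ maximum distance separable (MDS) code, the capacity for $T=1$ is $\Psi(\kappa/N,K)$ \cite{BU}. With both coding and collusion, star product schemes achieve $1-(\kappa+T-1)/N$ \cite{FGHK}, also when the user must learn nothing about the other messages \cite{WS}. Converses for classes of linear schemes appear in \cite{HFLH}. Encoding the messages jointly can beat separate encoding for particular parameters \cite{SunTian,XSLF}, and bounds for general storage codes are given in \cite{Tian}.

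PIR with private side information (PSI) was introduced by Kadhe et al.\ \cite{Kadhe}. Here the user already holds $M$ messages, whose indices must be hidden jointly with the desired index. Chen, Wang and Jafar \cite{CWJ} proved that with replicated storage the capacity of TPIR-PSI is $\Psi(T/N,K-M)$. They also proved that for symmetric retrieval (STPIR-PSI), with $M<K-1$ and enough common randomness, the capacity is $1-T/N$, just as it is without a cache. Later work treats several desired messages \cite{SSM}, caches that hold parts of messages \cite{WeiUlukus}, and short messages \cite{EH}. Coded storage is among the directions left open in \cite{CWJ}.

These results suggest that a private cache is worth little in a large library. Replacing $K$ by $K-M$ changes $\Psi(T/N,K)$ by an amount that is exponentially small in $K-M$. Separate MDS coding behaves in the same way: for $T=1$, revealing the cache and applying \cite{BU} bounds the rate by $\Psi(\kappa/N,K-M)$, which tends to $1-\kappa/N$. We ask whether this remains true for every MDS storage code, and find that it does not.

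Our first contribution is a joint $(N,\kappa)$ MDS storage code for which a private cache of $M$ messages reduces the effective code dimension to $\lceil u\rceil$, where $u=\kappa(1-M/K)$. We also prove a converse for arbitrary storage codes and schemes. As $K-M\to\infty$ with $N$ fixed, it matches the achievable rate to within $1/N$, and exactly when $u$ is an integer. Both statements cover symmetric retrieval. For instance, let $T=1$, let the code be a $(14,10)$ code, and let half of a large library be cached. Separate coding is limited to the rate $4/14$, while the asymptotic capacity with joint coding is $9/14$.

Our second contribution is the exact capacity, for every $K$, when $M\ge K(1-1/\kappa)$. In this range the capacity expressions of \cite{CWJ} remain valid, although each database stores only a fraction $1/\kappa$ of the library.

Several of our tools are known. Storage by a polynomial that interpolates all the messages is used in \cite{RK}, and the expansion of a polynomial in powers of $x^d$ is used in \cite{TB}. The query noise comes from \cite{FGHK}, the placement of desired symbols at poles from \cite{JJ}, and the masking of answers from \cite{WS}. The new point in the construction is that \emph{every} cache turns one fixed storage code into an interleaved Reed--Solomon code of smaller dimension. This holds up to a change of basis at each database, which uniformly random queries conceal. The converse uses auxiliary variables chosen as in the information bottleneck method \cite{TPB}, together with the copy construction of \cite{ZY}.

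Section \ref{sec:prob} defines the problems and Section \ref{sec:results} states the results. Sections \ref{sec:T1} and \ref{sec:T2} contain the proofs, and Section \ref{sec:conc} lists what remains open.

{\it Notation:} Random variables are bold and their realizations are not. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\bm W_S=(\bm W_i)_{i\in S}$. The transpose of a matrix $\Gamma$ is $\Gamma'$, and $\langle x,y\rangle=x'y$.

\section{Problem Statements}\label{sec:prob}
\subsection{MDS-TPIR-PSI: TPIR with Private Side Information and MDS Coded Storage}
The parameters are $(K,M,N,T,\kappa)$, with $0\le M<K$, $1\le T<N$ and $1\le\kappa\le N$. The messages $\bm W_1,\dots,\bm W_K$ are independent and uniform on $\F^L$. We take $q$ to be a power of $2$, so that the messages are bit strings, and we measure entropy in $q$-ary units.

Database $n$ stores a string $\bm X_n$ of $KL/\kappa$ symbols, which is an arbitrary function of $\bm W_{[K]}$. Any $\kappa$ databases determine the entire library:
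\begin{equation}
\mbox{[MDS storage]}\qquad H(\bm W_{[K]}\mid \bm X_{\mathcal K})=0,\qquad \forall\,\mathcal K\subseteq[N],\ |\mathcal K|=\kappa.
\end{equation}
Thus $\kappa=1$ is replication, and $\kappa=N$ means no redundancy. We call the code \emph{separate} if each $\bm X_n$ consists of $K$ strings of $L/\kappa$ symbols, the $i$-th of which depends only on $\bm W_i$.

The user holds $\bm W_{\bm S}$ for a uniformly random $M$-subset $\bm S$ of $[K]$, and wants $\bm W_{\bm\Theta}$, where $\bm\Theta$ is uniform on $[K]\setminus\bm S$. The pair $(\bm\Theta,\bm S)$ is independent of the messages, and the storage code does not depend on it. The user sends a discrete random query $\bm Q_n$ to database $n$. The queries may depend on the cache, but not on the other messages:
\begin{equation}
I\left(\bm W_{\bm S},\bm Q_{[N]};\bm W_{[K]\setminus\bm S}\mid\bm\Theta,\bm S\right)=0.\label{eq:indep}
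\end{equation}
Database $n$ returns an answer $\bm A_n$ that is a function of $(\bm Q_n,\bm X_n)$. We require
\begin{align}
\mbox{[Correctness]}\qquad& H\left(\bm W_{\bm\Theta}\mid\bm A_{[N]},\bm Q_{[N]},\bm W_{\bm S},\bm\Theta,\bm S\right)=o(L),\label{eq:correct}\\
\mbox{[User privacy]}\qquad& I\left(\bm\Theta,\bm S;\bm Q_{\mathcal T},\bm A_{\mathcal T},\bm W_{[K]}\right)=0,\qquad\forall\,\mathcal T\subset[N],\ |\mathcal T|=T.\label{eq:privacy}
\end{align}

Let $D$ be the expected total number of downloaded symbols. Answer lengths may vary, provided that the answers to each query form a prefix-free set. Hence
\begin{equation}
D\ge\sum_{n=1}^N H(\bm A_n\mid\bm Q_n).\label{eq:D}
\end{equation}
The rate is $R=\lim_{L\to\infty}L/D$. The capacity $\CT$ is the supremum of the rates over all storage codes and all retrieval schemes. Our schemes have zero error for a fixed $L$, and extend to longer messages by repetition.

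\subsection{MDS-STPIR-PSI: Symmetric TPIR with Private Side Information and MDS Coded Storage}
Here the databases also share common randomness $\bm U$, independent of $(\bm\Theta,\bm S,\bm W_{[K]},\bm Q_{[N]})$ and unknown to the user. Its size is not restricted, and it does not count as storage. The answer $\bm A_n$ is a function of $(\bm Q_n,\bm X_n,\bm U)$, and $\bm U$ joins the view of the databases in \eqref{eq:privacy}. In addition,
\begin{equation}
\mbox{[Database privacy]}\qquad I\left(\bm W_{[K]\setminus(\bm S\cup\{\bm\Theta\})};\bm Q_{[N]},\bm A_{[N]},\bm W_{\bm S}\mid\bm\Theta,\bm S\right)=0.\label{eq:dbpriv}
\end{equation}
The resulting capacity is $\CS$.

In either problem, we say that $\bm S$ is \emph{public} if it is included in every query and \eqref{eq:privacy} is weakened to
\begin{equation}
I\left(\bm\Theta;\bm Q_{\mathcal T},\bm A_{\mathcal T},\bm W_{[K]},\bm U\mid\bm S\right)=0,\qquad\forall\,\mathcal T\subset[N],\ |\mathcal T|=T,\label{eq:public}
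\end{equation}
with $\bm U$ constant in the non-symmetric problem.

\section{Main Results}\label{sec:results}
The first theorem applies to all parameters.

\begin{theorem}\label{thm:1}
Let $u=\kappa(1-M/K)$, and let $C$ be either $\CT$ or $\CS$. Then
\begin{equation}
\left(1-\frac{\lceil u\rceil+T-1}{N}\right)^{+}\ \le\ C\ \le\ \left(1-\frac{u+T-1}{N}\right)^{+}+\frac{\sqrt{12N+14}}{(K-M)^{1/4}}.\label{eq:main}
\end{equation}
If $u>N-T$, then also
\begin{equation}
C\le\frac{u}{(K-M)(u-N+T)}.\label{eq:cut}
\end{equation}
Both upper bounds hold even if $\bm S$ is public. If only separate storage codes are allowed, they hold with $\kappa$ in place of $u$.
\end{theorem}

We note several consequences.

\begin{enumerate}
\item Fix $N,T,\kappa$ and the cached fraction $\mu=M/K<1$, and let $K\to\infty$. If $\kappa\mu$ is an integer, then both capacities converge to
\[
\left(1-\frac{\kappa(1-\mu)+T-1}{N}\right)^{+},
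\]
whether $\bm S$ is private or public. The lower bound in \eqref{eq:main} is also the exact limit when $u>N-T$, by \eqref{eq:cut}, and when $u<1$, by Theorem \ref{thm:2} below. In all other cases the two sides of \eqref{eq:main} differ in the limit by less than $1/N$.

\item In the same limit, separate codes cannot exceed $(1-(\kappa+T-1)/N)^+$, which is achievable without a cache \cite{FGHK,WS}. By the case $M=0$ of \eqref{eq:main}, joint codes without a cache cannot exceed it either. The gain therefore needs both the cache and joint coding.

\item A cache can take the place of storage redundancy. For $\kappa=N$ and $T=1$, the databases together store exactly $KL$ symbols, and the rate $\lfloor NM/K\rfloor/N$ is achievable. More generally, suppose that $N\to\infty$ with $N/\kappa\to\sigma$, $T/N\to\lambda$, $M/K\to\mu$ and $(K-M)/N^2\to\infty$. Then both capacities converge to $(1-\lambda-(1-\mu)/\sigma)^+$. The cache acts as if the storage overhead $\sigma$ were divided by $1-\mu$.

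\item Side information increases the capacity of symmetric retrieval, in contrast with the replicated case \cite{CWJ}. When the lower bound in \eqref{eq:main} is positive, our symmetric scheme uses $(\lceil u\rceil+T-1)/(N-\lceil u\rceil-T+1)$ symbols of common randomness per desired symbol.

\item For given $(K,N,\kappa)$, a single storage code achieves the lower bound for all $M$ and $T$. Users with caches of different sizes can share the same databases.
\end{enumerate}

For large caches the capacity can be found without passing to a limit.

\begin{theorem}\label{thm:2}
If $M\ge K(1-1/\kappa)$, then
\begin{equation}
\CT=\left(1+\frac TN+\cdots+\left(\frac TN\right)^{K-M-1}\right)^{-1}.
\end{equation}
If in addition $M<K-1$, then $\CS=1-T/N$.
\end{theorem}

Two remarks apply to Theorem \ref{thm:2}.

\begin{enumerate}
\item These are the capacities found in \cite{CWJ} for replicated storage. When $M\ge K(1-1/N)$, they are attained with no redundancy at all.

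\item The threshold is asymptotically sharp. For fixed $N,T,\kappa$ and fixed $M/K<1-1/\kappa$ we have $u>1$. By \eqref{eq:main}, both capacities are then bounded away from $1-T/N$, from below, for large $K$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:1}}\label{sec:T1}
From now on, $k=K-M$ denotes the number of messages outside the cache.

\subsection{Achievability}
\subsubsection{Example with $(K,M,N,T,\kappa)=(6,3,2,1,2)$}
Let $q=8$ and $L=1$. Choose distinct $f_1,\dots,f_6\in\F$, and distinct $\alpha_1,\alpha_2\in\F$ outside $\{f_1^3,\dots,f_6^3\}$. Let $P$ be the polynomial of degree less than $6$ with $P(f_i)=W_i$. Database $n$ stores the three coefficients $X_n$ of $P\bmod(x^3-\alpha_n)$. The two residues determine $P$, and there is no redundancy.

Suppose that $S=\{4,5,6\}$ and $\theta=1$. The user knows the polynomial $P_S$ of degree less than $3$ that interpolates the cache, and
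\[
P(x)=P_S(x)+(x-f_4)(x-f_5)(x-f_6)\,\widetilde P(x),\qquad\deg\widetilde P<3.
\]
Let $p\in\F^3$ be the coefficient vector of $\widetilde P$. Then $X_n=c_n+\Gamma_np$, where the user knows $c_n$, and $\Gamma_n$ is the invertible matrix of multiplication by $(x-f_4)(x-f_5)(x-f_6)$ modulo $x^3-\alpha_n$. For this user, the two databases hold the same unknown vector $p$ in different bases.

Let $v=(1,f_1,f_1^2)'$ and draw $\rho$ uniformly from $\F^3$. The user sends
\[
Q_1=(\Gamma_1')^{-1}\rho,\qquad Q_2=(\Gamma_2')^{-1}(\rho+v),
\]
and database $n$ returns $\langle Q_n,X_n\rangle$. Each query is uniform, whatever $(\theta,S)$ is. After removing the known terms, the user has $\langle\rho,p\rangle$ and $\langle\rho+v,p\rangle$. Their difference is $\widetilde P(f_1)$, which gives $W_1$. The rate is $1/2$, while separate linear coding allows at most $\Psi(1,3)=1/3$.

\subsubsection{Arbitrary $(K,M,N,T,\kappa)$}
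Put $r=\lceil u\rceil$ and $B=N-r-T+1$. We may assume that $B\ge1$. Choose $L$ so that $B$ divides $L$ and $d=KL/\kappa$ is an integer. The choice $L=\kappa B$ suffices, and $L=N!$ serves all $M$ and $T$ at once.

{\bf Storage code.} Let $q\ge d(KL+N)$. The map $x\mapsto x^d$ takes at least $q/d$ values on $\F$. We can therefore choose elements $f_{i,l}$, for $i\in[K]$ and $l\in[L]$, and $\alpha_1,\dots,\alpha_N$, such that the $KL+N$ elements $f_{i,l}^d$ and $\alpha_n$ are all distinct. Let $P$ be the polynomial of degree less than $KL$ with $P(f_{i,l})=W_{i,l}$, the $l$-th symbol of message $i$. Database $n$ stores the coefficient vector
\begin{equation}
X_n=P\bmod(x^d-\alpha_n)\in\F^d.
\end{equation}
The moduli are pairwise coprime, and any $\kappa$ of them have total degree $KL$. By the Chinese remainder theorem, the storage is MDS.

{\bf The code as seen by the user.} Let $P_S$ be the polynomial of degree less than $ML$ that interpolates the cached symbols, and let $\Omega_S(x)=\prod_{i\in S}\prod_{l\in[L]}(x-f_{i,l})$. Then
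\begin{equation}
P=P_S+\Omega_S\widetilde P,\qquad\deg\widetilde P<kL=ud\le rd.\label{eq:shorten}
\end{equation}
Grouping the exponents modulo $d$, write
\[
\widetilde P(x)=\sum_{j=0}^{d-1}x^jp_j(x^d),\qquad p(z)=(p_0(z),\dots,p_{d-1}(z))',\qquad\deg p_j<r.
\]
The residue of $\widetilde P$ modulo $x^d-\alpha_n$ has coefficient vector $p(\alpha_n)$. Hence
\begin{equation}
X_n=c_n+\Gamma_n\,p(\alpha_n),\label{eq:effective}
\end{equation}
where $c_n$ is the residue of $P_S$, and $\Gamma_n$ is the matrix of multiplication by $\Omega_S$ modulo $x^d-\alpha_n$. The user knows both. No root of $\Omega_S$ is a root of $x^d-\alpha_n$, so $\Gamma_n$ is invertible. The vectors $p(\alpha_1),\dots,p(\alpha_N)$ form $d$ interleaved Reed--Solomon codewords of dimension $r$.

{\bf Queries and answers.} The user splits $[L]$ into $L/B$ batches of size $B$ and handles them in parallel, with independent randomness. Consider one batch $\mathcal B$. For $l\in\mathcal B$, put
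\[
\beta_l=f_{\theta,l}^d,\qquad v_l=(1,f_{\theta,l},\dots,f_{\theta,l}^{d-1})',\qquad\mbox{so that}\quad\langle v_l,p(\beta_l)\rangle=\widetilde P(f_{\theta,l}).
\]
The user draws a uniformly random vector $\rho(z)$ of $d$ polynomials of degree less than $T$, and sends
\begin{equation}
Q_n=(\Gamma_n')^{-1}\left(\rho(\alpha_n)+\sum_{l\in\mathcal B}\frac{v_l}{\alpha_n-\beta_l}\right).\label{eq:query}
\end{equation}
Database $n$ returns the single symbol $A_n=\langle Q_n,X_n\rangle$.

{\bf User privacy.} Any $T$ of the vectors $\rho(\alpha_n)$ are independent and uniform on $\F^d$. For fixed $(\theta,S)$, each $Q_n$ is an invertible affine function of $\rho(\alpha_n)$. Thus $\bm Q_{\mathcal T}$ is uniform and independent of $(\bm\Theta,\bm S,\bm W_{[K]})$. Since $\bm A_{\mathcal T}$ is a function of $(\bm Q_{\mathcal T},\bm W_{[K]})$, this proves \eqref{eq:privacy}.

{\bf Correctness and rate.} By \eqref{eq:effective} and \eqref{eq:query}, we have $A_n-\langle Q_n,c_n\rangle=F(\alpha_n)$, where
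\begin{equation}
F(z)=\langle\rho(z),p(z)\rangle+\sum_{l\in\mathcal B}\frac{\langle v_l,p(z)\rangle}{z-\beta_l}
=F_0(z)+\sum_{l\in\mathcal B}\frac{\widetilde P(f_{\theta,l})}{z-\beta_l}\label{eq:F}
\end{equation}
for a polynomial $F_0$ of degree at most $r+T-2$. The product $F(z)\prod_{l\in\mathcal B}(z-\beta_l)$ is a polynomial of degree at most $B+r+T-2=N-1$, so the $N$ answers determine $F$. Its residues at the points $\beta_l$ are the values $\widetilde P(f_{\theta,l})$, and \eqref{eq:shorten} then gives $W_{\theta,l}$ for all $l\in\mathcal B$. The rate is $B/N$, as required.

{\bf Database privacy.} For each batch, let the databases share a fresh uniformly random polynomial $U(z)$ of degree at most $r+T-2$, and let database $n$ add $U(\alpha_n)$ to its answer. This replaces $F_0$ by $F_0+U$ in \eqref{eq:F}, and affects neither decoding nor user privacy. The polynomials $F_0+U$ of all batches are jointly uniform and independent of the messages, the queries and $(\bm\Theta,\bm S)$. The answers are functions of these polynomials, the queries, $(\bm\Theta,\bm S)$, $\bm W_{\bm S}$ and $\bm W_{\bm\Theta}$. This proves \eqref{eq:dbpriv}.

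\subsection{Converse}
We first prove an inequality between storage and download for non-colluding databases with a small amount of extra information at the decoder. We then reduce the general problem to it. In this subsection, entropy is measured in units of one message.

\subsubsection{An Inequality between Storage and Download}
\begin{lemma}\label{lem:main}
Let $\bm Y=(\bm Y_1,\dots,\bm Y_k)$ consist of independent finite random variables, each of entropy $1$. Let $\mathcal N\subseteq[N]$, and let $\bm Z_0$ and $\bm X_n$, $n\in\mathcal N$, be functions of $\bm Y$. For each $\theta\in[k]$, let $\bm Q^\theta=(\bm Q_n^\theta)_{n\in\mathcal N}$ be independent of $\bm Y$, and suppose that the distribution of each $\bm Q_n^\theta$ does not depend on $\theta$. Let $\bm A_n^\theta=\phi_n(\bm Q_n^\theta,\bm X_n)$ for fixed functions $\phi_n$, and let $\bm A^\theta=(\bm A_n^\theta)_{n\in\mathcal N}$. Define
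\[
D_{\mathcal N}=\sum_{n\in\mathcal N}H(\bm A_n^\theta\mid\bm Q_n^\theta),\qquad
\epsilon=\frac1k\sum_{\theta=1}^kH(\bm Y_\theta\mid\bm A^\theta,\bm Q^\theta,\bm Z_0).
\]
Then, for every $a>0$,
\begin{equation}
\frac1k\sum_{n\in\mathcal N}H(\bm X_n)+a^2D_{\mathcal N}\ \ge\ (1+a)^2\left(1-\epsilon-\frac{H(\bm Z_0)+D_{\mathcal N}+6N+6}{\sqrt k}\right).\label{eq:lemma}
\end{equation}
\end{lemma}

The idea is to describe $\bm Y$ in stages. At the stage with parameter $t$, we reveal further information as long as each unit of interference removed from the answers costs at most $tk$ units of description. A fraction $\Delta$ of $\bm Y$ revealed at this stage accounts for about $\Delta/t$ units of interference and at least about $(1+t)\Delta k$ units of storage. The inequality $t+a^2/t\ge2a$ then eliminates $t$.

\medskip
\proof
A \emph{description} is a finite random variable $\bm Z$, jointly distributed with $\bm Y$, such that $\bm Z$ determines $\bm Z_0$ and $(\bm Y,\bm Z)$ is independent of each $\bm Q^\theta$. A description \emph{refines} $\bm Z$ if it determines $\bm Z$. The distribution of $(\bm Q_n^\theta,\bm A_n^\theta,\bm Y,\bm Z)$ does not depend on $\theta$, so we omit the superscript when only one database is involved. Define
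\begin{align*}
s(\bm Z)&=\frac1kI(\bm Y;\bm Z)\in[0,1],\\
h(\bm Z)&=\frac1k\sum_{\theta=1}^kH(\bm A^\theta\mid\bm Q^\theta,\bm Y_\theta,\bm Z),\\
g_n(\bm Z)&=\frac1k\sum_{i=1}^kH(\bm A_n\mid\bm Q_n,\bm Y_i,\bm Z).
\end{align*}

{\bf Step 1: A chain of descriptions.} Put $\tau=1+2a$, $J=\lceil\sqrt k\rceil$, $\delta=\tau/J$ and $t_j=j\delta$. For $j=1,\dots,J$, choose a refinement $\bm Z_j$ of $\bm Z_{j-1}$ at which $s+t_jh$ is within $1/k$ of its infimum over all refinements of $\bm Z_{j-1}$, and is no larger than at $\bm Z_{j-1}$. Write $s_j=s(\bm Z_j)$ and $h_j=h(\bm Z_j)$. By this choice,
\begin{align}
0\le s_j-s_{j-1}&\le t_j(h_{j-1}-h_j),\label{eq:P1}\\
t_j\left(h_j-h(\bm Z)\right)&\le s(\bm Z)-s_j+\frac1k\qquad\mbox{for every refinement $\bm Z$ of $\bm Z_j$}.\label{eq:P2}
\end{align}

{\bf Step 2: Decoding.} Let $j\ge1$. For all $\theta,i\in[k]$,
\begin{align*}
\sum_{n\in\mathcal N}H(\bm A_n\mid\bm Q_n,\bm Y_i,\bm Z_j)
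&\ge H(\bm A^\theta\mid\bm Q^\theta,\bm Y_i,\bm Z_j)\\
&\ge H(\bm Y_\theta\mid\bm Y_i,\bm Z_j)+H(\bm A^\theta\mid\bm Q^\theta,\bm Y_\theta,\bm Y_i,\bm Z_j)-H(\bm Y_\theta\mid\bm A^\theta,\bm Q^\theta,\bm Z_0).
\end{align*}
Average over $\theta$. The first term on the right becomes at least $H(\bm Y\mid\bm Y_i,\bm Z_j)/k\ge1-s_j-1/k$. The second becomes the value of $h$ at the refinement $(\bm Z_j,\bm Y_i)$, which is at least $h_j-2/(kt_j)$ by \eqref{eq:P2}. Averaging over $i$ as well gives
\begin{equation}
\sum_{n\in\mathcal N}g_n(\bm Z_j)\ge h_j+1-s_j-\epsilon-\frac1k-\frac2{kt_j}.\label{eq:decode}
\end{equation}
The same calculation for $\bm Z_0$, without conditioning on $\bm Y_i$, gives
\begin{equation}
D_{\mathcal N}\ge h_0+1-s_0-\epsilon.\label{eq:decode0}
\end{equation}

{\bf Step 3: Storage.} Fix $n\in\mathcal N$, $i\in[k]$ and $1\le j<J$. Generate $\bm E$ from $(\bm X_n,\bm Y_i,\bm Z_j)$ with fresh randomness, using the conditional distribution of $\bm Z_{j+1}$ given $(\bm X_n,\bm Y_i,\bm Z_j)$. Then $(\bm X_n,\bm Y_i,\bm Z_j,\bm E)$ and $(\bm X_n,\bm Y_i,\bm Z_j,\bm Z_{j+1})$ have the same distribution, and $\bm E$ is independent of $\bm Y$ given $(\bm X_n,\bm Y_i,\bm Z_j)$. For the refinement $\bm Z=(\bm Z_j,\bm Y_i,\bm E)$ we obtain
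\begin{align}
k\left(s(\bm Z)-s_j\right)&\le1+I(\bm Y;\bm E\mid\bm Y_i,\bm Z_j)\nonumber\\
&=1+I(\bm X_n;\bm Z_{j+1}\mid\bm Y_i,\bm Z_j)\nonumber\\
&\le2+I(\bm X_n;\bm Z_{j+1}\mid\bm Z_j).\label{eq:cost}
\end{align}
On the other hand,
\begin{align}
h_j-h(\bm Z)&=\frac1k\sum_{\theta}I(\bm A^\theta;\bm Y_i,\bm E\mid\bm Q^\theta,\bm Y_\theta,\bm Z_j)\nonumber\\
&\ge\frac1k\sum_{\theta}I(\bm A_n;\bm Y_i,\bm E\mid\bm Q_n,\bm Y_\theta,\bm Z_j)\label{eq:single}\\
&\ge g_n(\bm Z_j)-H(\bm A_n\mid\bm Q_n,\bm Y_i,\bm Z_j,\bm E)\nonumber\\
&=g_n(\bm Z_j)-H(\bm A_n\mid\bm Q_n,\bm Y_i,\bm Z_{j+1}).\label{eq:gain}
\end{align}
In \eqref{eq:single} we keep only the answer of database $n$. The other queries can then be dropped, because $\bm Q^\theta$ is independent of $(\bm Y,\bm Z)$. Equality \eqref{eq:gain} holds because $\bm A_n$ depends on $\bm Y$ only through $\bm X_n$.

Substitute \eqref{eq:cost} and \eqref{eq:gain} into \eqref{eq:P2} and average over $i$:
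\begin{equation}
t_j\left(g_n(\bm Z_j)-g_n(\bm Z_{j+1})\right)\le\frac{I(\bm X_n;\bm Z_{j+1}\mid\bm Z_j)+3}{k}.\label{eq:layer}
\end{equation}
At the last stage, the refinement $(\bm Z_J,\bm X_n)$ lowers $h$ by at least $g_n(\bm Z_J)$, since $\bm X_n$ and $\bm Q_n$ determine $\bm A_n$. So \eqref{eq:P2} gives
\begin{equation}
t_J\,g_n(\bm Z_J)\le\frac{H(\bm X_n\mid\bm Z_J)+1}{k}.\label{eq:lastlayer}
\end{equation}
Add \eqref{eq:layer} over $1\le j<J$, and add \eqref{eq:lastlayer}. The information terms telescope to $H(\bm X_n\mid\bm Z_1)\le H(\bm X_n)$, and therefore
\begin{equation}
\delta\sum_{j=1}^Jg_n(\bm Z_j)\le\frac{H(\bm X_n)+3J}{k}.\label{eq:storage}
\end{equation}

{\bf Step 4: Combining the bounds.} Sum \eqref{eq:storage} over $n$, and use \eqref{eq:decode} together with $\delta\le t_j$:
\begin{equation}
\frac1k\sum_{n\in\mathcal N}H(\bm X_n)\ge\delta\sum_{j=1}^J(h_j+1-s_j)-\tau\epsilon-\frac{\tau+(3N+2)J}{k}.\label{eq:sum}
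\end{equation}
Let $\Delta_j=s_j-s_{j-1}$ and $\zeta_j=h_{j-1}-h_j$. Then $\sum_j\Delta_j\le1$ and $\sum_j\zeta_j\le h_0$, and \eqref{eq:P1} says that $\zeta_j\ge\Delta_j/t_j\ge0$. Summation by parts gives
\begin{align}
\delta\sum_{j=1}^J(h_j+1-s_j)+a^2h_0
&\ge\tau(1-s_J)+\sum_{j=1}^J\left[(t_j-\delta)(\zeta_j+\Delta_j)+a^2\zeta_j\right]\nonumber\\
&\ge\tau(1-s_J)+\sum_{j=1}^J\left(1+t_j+\frac{a^2}{t_j}\right)\Delta_j-\delta(h_0+1)\nonumber\\
&\ge\tau(1-s_0)-\delta(h_0+1),\label{eq:amgm}
\end{align}
where the last step uses $1+t_j+a^2/t_j\ge\tau$. Since $\tau+a^2=(1+a)^2$, it follows from \eqref{eq:decode0}, \eqref{eq:sum} and \eqref{eq:amgm} that the left side of \eqref{eq:lemma} is at least
\[
(1+a)^2(1-s_0-\epsilon)-\frac{\tau(h_0+1)}{J}-\frac{\tau+(3N+2)J}{k}.
\]
Finally, $s_0=H(\bm Z_0)/k$, $h_0\le D_{\mathcal N}$, $\sqrt k\le J\le2\sqrt k$ and $1\le\tau\le(1+a)^2$. These bounds give \eqref{eq:lemma}.
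\hfill\QED

\subsubsection{Converse for Arbitrary $(K,M,N,T,\kappa)$}
Consider a scheme of rate $R>0$, with or without common randomness. Correctness implies $R\le1$. The only privacy condition that we use is \eqref{eq:public}, which follows from \eqref{eq:privacy}. The only property of the storage that we use is
\begin{equation}
H(\bm X_n\mid\bm W_S)\le k/u\qquad\mbox{for all $n$ and all $M$-subsets $S$},\label{eq:hyp}
\end{equation}
where $0<u\le N$. This holds with $u=\kappa k/K$, because $H(\bm X_n)\le K/\kappa$. For separate codes it holds with $u=\kappa$.

\paragraph{Proof of the upper bound in \eqref{eq:main}.}
Fix $\bm S=S$ and a set $\mathcal T_0$ of $T-1$ databases. Let $\mathcal N=[N]\setminus\mathcal T_0$, $\bm Y=\bm W_{[K]\setminus S}$ and $\bm G=(\bm W_S,\bm U,\bm Q_{\mathcal T_0})$. For each $n\in\mathcal N$, condition \eqref{eq:public} for $\mathcal T_0\cup\{n\}$ shows that the distribution of $(\bm G,\bm Q_n)$ is the same for every desired index $\theta\notin S$.

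Condition on a realization of $\bm G$, and let $\bm Q^\theta$ have the resulting distribution of $\bm Q_{\mathcal N}$ given $\bm\Theta=\theta$. By \eqref{eq:indep} and the independence of $\bm U$, the vector $\bm Y$ is still uniform and independent of $\bm Q^\theta$. The distribution of each $\bm Q_n^\theta$ does not depend on $\theta$. The contents $\bm X_n$ and the answers $\bm Z_0=\bm A_{\mathcal T_0}$ are now fixed functions of $\bm Y$. Hence Lemma \ref{lem:main} applies.

For fixed $a$, inequality \eqref{eq:lemma} is affine in the entropies. Average it over $\bm G$, over $\bm S$, and over a uniform choice of $\mathcal T_0$, and put $N_0=N-T+1$. By \eqref{eq:hyp}, the storage term averages to at most $N_0/u$. By \eqref{eq:D}, $D_{\mathcal N}$ averages to at most $N_0D/(NL)$, and $H(\bm Z_0)+D_{\mathcal N}$ to at most $D/L$. By \eqref{eq:correct}, the average of $\epsilon$ tends to zero. Letting $L\to\infty$ and using $R\le1$, we obtain
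\[
\frac{N_0}{u}+a^2\frac{N_0}{NR}\ge(1+a)^2\left(1-\frac\gamma R\right),\qquad\mbox{where }\gamma=\frac{6N+7}{\sqrt k}.
\]
With $a=NR/u$, this becomes
\begin{equation}
\frac{N_0}{u+NR}\ge1-\frac\gamma R.
\end{equation}
Let $R^*=(N_0-u)/N$. Since $u+NR\le2N$, the last inequality implies $R(R-R^*)\le2\gamma$. If $R>(R^*)^+$, then $\left(R-(R^*)^+\right)^2\le R(R-R^*)$. In every case, therefore, $R\le(R^*)^++\sqrt{2\gamma}$, which is the upper bound in \eqref{eq:main}.

\paragraph{Proof of \eqref{eq:cut}.}
This is a cut-set argument of the kind used in \cite{Tian}. Fix $\bm S=S$ and a set $\mathcal T$ of $T$ databases. Condition on a realization of $(\bm W_S,\bm U,\bm Q_{\mathcal T})$, whose distribution does not depend on $\theta$. Then $\bm A_{\mathcal T}$ is a fixed function of $\bm Y$. The remaining queries are independent of $\bm Y$, and together with $\bm X_{[N]\setminus\mathcal T}$ they determine the remaining answers. So, for each $\theta$,
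\[
H(\bm Y_\theta\mid\bm A_{\mathcal T},\bm X_{[N]\setminus\mathcal T})\le H(\bm Y_\theta\mid\bm A_{[N]},\bm Q_{[N]},\bm\Theta=\theta)=:\epsilon_\theta.
\]
Hence $k\le H(\bm A_{\mathcal T})+\sum_{n\notin\mathcal T}H(\bm X_n)+\sum_\theta\epsilon_\theta$. Averaging and letting $L\to\infty$ gives $k\le1/R+(N-T)k/u$, which is \eqref{eq:cut}. This completes the proof of Theorem \ref{thm:1}.

\section{Proof of Theorem \ref{thm:2}}\label{sec:T2}
\subsection{Achievability}
Here $0<u\le1$, so Theorem \ref{thm:1} already gives the symmetric rate $1-T/N$. It remains to achieve $\Psi(T/N,k)$. We use the layer sizes of the TPIR scheme in \cite{SJ_TPIR}, and alternating signs as in the private computation scheme of \cite{SJ_PC}. A link between private computation and PIR-PSI is also used in \cite{KS}. What we need in addition is a query distribution that is unchanged by a separate change of basis at each database.

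{\bf Storage code.} Let $L=\kappa N^k$ and $e=\lfloor K/\kappa\rfloor\ge k$, and let $q$ be sufficiently large. Choose $K+Ne$ distinct points of $\F$, namely $f_1,\dots,f_K$ and $e$ points for each database. For $l\in[L]$, let $P_l$ be the polynomial of degree less than $K$ with $P_l(f_i)=W_{i,l}$. Each database stores the values of every $P_l$ at its own $e$ points. In addition, the $(K-\kappa e)L$ coefficients of the terms of degree at least $\kappa e$ in $P_1,\dots,P_L$ are stored with an ordinary $(N,\kappa)$ MDS code.

Each database holds $eL+(K-\kappa e)L/\kappa=KL/\kappa$ symbols. Any $\kappa$ databases recover those coefficients and $\kappa e$ values of each $P_l$, which determine $P_l$. So the storage is MDS.

Let $V=\F^k$, with coordinates indexed by $[K]\setminus S$ in increasing order, and let $y_l=(W_{i,l})_{i\notin S}\in V$. Let $x_{n,l}\in V$ list the values of $P_l$ at the first $k$ points of database $n$. Then
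\begin{equation}
x_{n,l}=c_{n,l}+\Gamma_ny_l,\label{eq:basis}
\end{equation}
where the user knows $c_{n,l}$ and $\Gamma_n$. The matrix $\Gamma_n$ is invertible, because a polynomial of degree less than $K$ with $M+k=K$ roots is zero.

We treat the indices $l$ in $\kappa$ independent blocks of size $N^k$, and describe one block. An element $w$ of $V\otimes\F^{N^k}$ is a list $(w_l)$ of vectors in $V$, and we put $w(y)=\sum_l\langle w_l,y_l\rangle$. A query is a subspace of $V\otimes\F^{N^k}$, specified by its reduced row echelon basis. Database $n$ returns $w(x_n)$ for each $w$ in that basis. By \eqref{eq:basis}, the query $((\Gamma_n')^{-1}\otimes\id)\mathcal W$ gives the user $w(y)$ for all $w$ in a subspace $\mathcal W$.

{\bf Query structure.} Let $m_j=(N-T)^{j-1}T^{k-j}$ for $j\in[k]$, and let $m_{k+1}=0$. On the exterior powers of $V$, define $\partial:\Lambda^jV\to V\otimes\Lambda^{j-1}V$ by
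\[
\partial(v_1\wedge\cdots\wedge v_j)=\sum_{i=1}^j(-1)^{i-1}v_i\otimes(v_1\wedge\cdots\wedge v_{i-1}\wedge v_{i+1}\wedge\cdots\wedge v_j).
\]
This map is injective, since the images of the standard basis vectors are nonzero and have disjoint supports. Put
\[
\mathcal E=\bigoplus_{j=1}^k\Lambda^{j-1}V\otimes\F^{m_j},\qquad
\mathcal C=\bigoplus_{j=1}^k\partial(\Lambda^jV)\otimes\F^{m_j}\ \subseteq\ V\otimes\mathcal E.
\]
Then $\dim\mathcal C=\sum_j\binom kjm_j=(N^k-T^k)/(N-T)$. Every invertible linear map $g$ of $V$ induces an invertible map $\hat g$ of $\mathcal E$. The definition of $\partial$ shows that $(g\otimes\hat g)\mathcal C=\mathcal C$, that is,
\begin{equation}
(g\otimes\id)\mathcal C=(\id\otimes\hat g^{-1})\mathcal C.\label{eq:equiv}
\end{equation}

{\bf Query specialization.} Let $v\in V$ be the unit vector of the desired index, and let $V_0$ be the span of the other unit vectors. Define
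\[
\mathcal F=\bigoplus_{j=1}^k\Lambda^{j-1}V_0\otimes\F^{Nm_j},\qquad\dim\mathcal F=N\sum_{j=1}^k\binom{k-1}{j-1}m_j=N^k.
\]
For each $j$, use an MDS code to choose vectors $b^j_{n,s}$ ($n\in[N]$, $s\in[m_j]$) and $\tilde b^j_{n,s}$ ($n\in[N]$, $s\in[m_{j+1}]$) in $\F^{Nm_j}$, any $Nm_j$ of which are linearly independent. In particular, the $b^j_{n,s}$ form a basis.

Let $\varepsilon_s$ be the $s$-th unit vector of $\F^{m_j}$. Using $\Lambda^{j-1}V=\Lambda^{j-1}V_0\oplus(v\wedge\Lambda^{j-2}V_0)$, define $\iota_n:\mathcal E\to\mathcal F$ on the $j$-th summand by
\begin{align*}
\iota_n(\eta\otimes\varepsilon_s)&=\eta\otimes b^j_{n,s},&&\eta\in\Lambda^{j-1}V_0,\\
\iota_n((v\wedge\xi)\otimes\varepsilon_s)&=\xi\otimes\tilde b^{j-1}_{n,s},&&\xi\in\Lambda^{j-2}V_0,\ j\ge2.
\end{align*}
The user draws a uniformly random isomorphism $\Pi:\mathcal F\to\F^{N^k}$ and sends
\begin{equation}
Q_n=(g_n\otimes\Pi\iota_n)\,\mathcal C,\qquad\mbox{where }g_n=(\Gamma_n')^{-1}.
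\end{equation}

{\bf User privacy.} A set $\mathcal T$ of $T$ databases uses $T(m_j+m_{j+1})\le Nm_j$ of the chosen vectors in $\F^{Nm_j}$, and these are linearly independent. Hence the map $\mathcal E^T\to\mathcal F$ that sends $(z_n)_{n\in\mathcal T}$ to $\sum_n\iota_nz_n$ is injective. It follows that
\[
(z_n)_{n\in\mathcal T}\ \mapsto\ \sum_{n\in\mathcal T}\Pi\iota_n\hat g_n^{-1}z_n
\]
is a uniformly random linear injection of $\mathcal E^T$ into $\F^{N^k}$, for every $(\theta,S)$ and every realization of the messages. By \eqref{eq:equiv}, $Q_n=(\id\otimes\Pi\iota_n\hat g_n^{-1})\mathcal C$. Since $\mathcal C$ does not depend on $(\theta,S)$, the tuple $Q_{\mathcal T}$ is a fixed function of this injection. This proves \eqref{eq:privacy}.

{\bf Correctness.} Let $\Sigma=\sum_{n=1}^N(\id\otimes\iota_n)\mathcal C$. The user learns $w(y)$ for all $w\in(\id\otimes\Pi)\Sigma$. It suffices to show that $v\otimes\mathcal F\subseteq\Sigma$, because the user then learns every $\langle v,y_l\rangle=W_{\theta,l}$.

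First let $\omega\in\Lambda^jV_0$ with $j\ge1$. Then $\partial\omega\in V_0\otimes\Lambda^{j-1}V_0$, so $\Sigma$ contains $\partial\omega\otimes b^j_{n,s}$ for all $n$ and $s$. Therefore
\begin{equation}
\partial\omega\otimes\F^{Nm_j}\subseteq\Sigma.\label{eq:interf}
\end{equation}
Next let $j\in[k]$ and $\eta\in\Lambda^{j-1}V_0$. The definitions of $\partial$ and $\iota_n$ give
\[
(\id\otimes\iota_n)\left(\partial(v\wedge\eta)\otimes\varepsilon_s\right)=v\otimes\eta\otimes b^j_{n,s}-\partial\eta\otimes\tilde b^{j-1}_{n,s},
\]
where the last term is absent if $j=1$. The left side lies in $\Sigma$, and so does the last term, by \eqref{eq:interf}. Thus $\Sigma$ contains all the vectors $v\otimes\eta\otimes b^j_{n,s}$, and these span $v\otimes\mathcal F$.

{\bf Rate calculation.} Each block yields $N^k$ desired symbols from $N\dim\mathcal C$ downloaded symbols. The rate is
\[
\frac{N^{k-1}(N-T)}{N^k-T^k}=\Psi(T/N,k).
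\]

\subsection{Converse}
A database that stores all the messages can compute $\bm X_n$. Every scheme for coded storage is therefore also a scheme for replicated storage, with the same rate and the same privacy. For replicated storage, Theorem 1 of \cite{CWJ} bounds the rate of TPIR-PSI by $\Psi(T/N,K-M)$, and Theorem 2 of \cite{CWJ} bounds the rate of STPIR-PSI by $1-T/N$ when $M<K-1$. This completes the proof of Theorem \ref{thm:2}.

\section{Conclusion}\label{sec:conc}
With jointly MDS coded storage, a private cache can substitute for storage redundancy, and its benefit need not vanish in a large library. For fixed $N$, $T$, $\kappa$ and $M/K$, we determined the asymptotic capacity when $u=\kappa(1-M/K)$ is an integer, is less than $1$, or exceeds $N-T$. For $u\le1$ we also found the capacity for finite $K$. For non-integer $u$ between $1$ and $N-T$, a gap of less than $1/N$ remains, and we do not know whether hiding the cache costs rate there. For $u>1$, we also leave open the capacity for finite $K$ and the least common randomness needed for symmetric retrieval.

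\end{document}
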